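\documentclass[runningheads]{llncs}

\usepackage{amssymb, amsmath, hyperref}

\def\imp{\supset}
\def\ifl{\mathsf{IF}}
\def\calc{\mathsf{LNIF}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Ag}{\mathrm{Ag}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ck}{\omega_{1}^{\mathrm{CK}}}

\begin{document}

\title{Classifying First-Order G\"odel Logics below the First Reflecting Ordinal via Characteristic Sentences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Classifying First-Order G\"odel Logics via Characteristic Sentences}
\institute{}

\maketitle

\begin{abstract}
Every closed set $V \subseteq [0,1]$ containing $0$ and $1$ determines a first-order G\"odel logic $\G_{V}$. This paper asks when two sets determine the same logic. Let $\sigma$ be the least ordinal that is $\Sigma^{1}_{1}$-reflecting without parameters; it lies above all recursive ordinals. We prove that if $V$ has Cantor--Bendixson height below $\sigma$ and $W$ is arbitrary, then $\G_{V} = \G_{W}$ iff the same countable bounded chains embed continuously into $V \setminus \{1\}$ and $W \setminus \{1\}$, with least element sent to $0$. The bound $\sigma$ is optimal. The proof supplies a Jankov-style characteristic sentence for every countable compact chain of rank below $\sigma$. With no restriction on height, we characterize the classes of truth-value sets definable by a sentence, and show that two unary predicates suffice to separate any two distinct G\"odel logics.

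\keywords{Characteristic sentence \and Continuous embedding \and Fuzzy logic \and G\"odel logic \and Intermediate logic \and Linear frame \and Reflecting ordinal}
\end{abstract}

\section{Introduction}

Intuitionistic fuzzy logic ($\ifl$), studied by Horn~\cite{Hor69} and by Takeuti and Titani~\cite{TakTit84}, is the weakest member of a large family. Each \emph{G\"odel set}, that is, each closed $V \subseteq [0,1]$ containing $0$ and $1$, gives a first-order G\"odel logic $\G_{V}$, and $\ifl$ is $\G_{[0,1]}$. The same logics arise from countable linear relational frames with constant domains~\cite{BecPre07}. At the propositional level all infinite G\"odel sets have the same tautologies. Quantifiers are evaluated by infima and suprema, however, and so the first-order logic depends on the limit points of $V$.

The logic $\ifl$ has a well-developed proof theory, which includes the hypersequent calculus of Baaz and Zach~\cite{BaaZac00} and Lyon's linear nested calculus $\calc$~\cite{Lyo20}. Lyon proposes carrying the latter over to other first-order G\"odel logics. The components of a linear nested sequent stand for worlds of a linear frame, and every sequent translates into a formula. The proposal therefore leads to two prior questions. Which properties of a linear frame, or of a G\"odel set, can a formula express? And when do two frames, or two G\"odel sets, have the same logic?

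A sufficient condition is well known: a continuous order embedding of $V$ into $W$ fixing $0$ and $1$ yields $\G_{W} \subseteq \G_{V}$~\cite{BaaPreZac07}. Only countably many truth values, bounded away from $1$, matter in a countermodel. The natural invariant is thus the \emph{age} $\Ag(V)$, the class of countable linear orders with endpoints that embed continuously into $V \setminus \{1\}$ with least element sent to $0$. For example, two countable G\"odel sets have the same age iff every proper closed initial segment of either one embeds in this way into the other. Equal ages give equal logics. The converse must fail somewhere, as there are uncountably many ages, while Beckmann, Goldstern, and Preining proved that there are only countably many G\"odel logics~\cite{BecGolPre08}. Their argument does not say where it fails.

In this paper, we prove the converse up to the exact height at which it first fails. That height is the least ordinal $\sigma$ each of whose parameter-free $\Sigma^{1}_{1}$ properties also holds of a smaller ordinal. It is countable and greater than the Church--Kleene ordinal $\ck$. Our results are the following.
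\begin{itemize}

\item[$\blacktriangleright$] \emph{Classification}: If $V$ has Cantor--Bendixson height below $\sigma$ (Def.~\ref{def:age}), then for every $W$ we have $\G_{V} = \G_{W}$ iff $\Ag(V) = \Ag(W)$ (Thm.~\ref{thm:main}).

\item[$\blacktriangleright$] \emph{Optimality}: This fails for a G\"odel set of height $\sigma$ (Thm.~\ref{thm:opt}).

\item[$\blacktriangleright$] \emph{Characteristic sentences}: For every countable compact chain $K$ of rank below $\sigma$, some sentence is valid over exactly those G\"odel sets whose age omits $K$ (Thm.~\ref{thm:char}).

\item[$\blacktriangleright$] \emph{Expressive completeness}: With no bound on height, the properties of G\"odel sets expressed by the validity of a sentence are exactly those of the form ``the age is disjoint from $\cS$,'' for a $\Sigma^{1}_{1}$ class $\cS$ of chains (Lem.~\ref{lm:refute} and Thm.~\ref{thm:expr}).

\item[$\blacktriangleright$] \emph{Monadic separation}: Any two distinct G\"odel logics differ on a sentence built from two unary predicates. One unary predicate is not enough (Cor.~\ref{cor:exact} and Prop.~\ref{prop:one}).

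\end{itemize}
We also show that compact chains of rank at least $\delta^{1}_{2}$ are never needed to tell two logics apart, and that $\delta^{1}_{2}$ is the least such bound.

Earlier separation results concern special families or coarser invariants. Minari, Takano, and Ono~\cite{MinTakOno90} separated the logics of well-ordered frames below $\omega^{\omega}$, and Preining~\cite{Pre02} separated infinitely many logics by Cantor--Bendixson rank. Beckmann and Preining~\cite{BecPre15} treated well-ordered and dually well-ordered frames below $\omega^{\omega}$ with one unary predicate. Aguilera, Bydzovsky, and Fern\'andez-Duque~\cite{AguBydFer22a,AguBydFer22b} related the logics of dually well-ordered G\"odel sets to $\Sigma^{1}_{1}$ definability, and what we say about ordinals is close to their analysis. The difficulty in the general case is that a G\"odel set is not described by one ordinal: limits from the left, from the right, and from both sides may be interleaved in arbitrarily complicated ways.

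Several ideas are borrowed. Characteristic formulae originate with Jankov~\cite{Jan63}. Arithmetic has been interpreted in G\"odel logics in~\cite{AguBydFer22a,BaaPreZac07,Haj05}, and relations were coded by comparing the values of unary predicates in~\cite{BaaCiaFer07}. We rely on the well-quasi-ordering theorem of~\cite{BecGolPre08}. From Montalb\'an's work on embeddings that need not be continuous~\cite{Mon05,Mon06} we take the idea of describing an order by its rank and finitely many omitted orders; Lem.~\ref{lm:hyp} is a hyperarithmetical, continuous analogue of the main theorem of~\cite{Mon05}.

The paper is arranged as follows. Sect.~\ref{sec:prelims} introduces G\"odel logics, chains, and ages. Sect.~\ref{sec:expr} proves expressive completeness and monadic separation. Sect.~\ref{sec:class} constructs characteristic sentences and derives the classification. Sect.~\ref{sec:conclusion} concludes, and App.~\ref{appendix} contains the proofs of the elementary lemmata.

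\section{Logical Preliminaries}\label{sec:prelims}

We use a relational first-order language without equality, with denumerably many predicates of each arity, the connectives $\bot, \land, \lor, \imp$, and the quantifiers $\forall, \exists$.

\begin{definition}[G\"odel Logics~\cite{BaaPreZac07}]
An \emph{interpretation} over a G\"odel set $V$ consists of a non-empty domain and a value in $V$ for each atomic sentence with parameters from the domain. The value of $\bot$ is $0$, and $\land, \lor, \forall, \exists$ are evaluated by $\min, \max, \inf, \sup$. If $\varphi$ and $\psi$ have values $a$ and $b$, then $\varphi \imp \psi$ has value $1$ if $a \leq b$ and value $b$ otherwise. The logic $\G_{V}$ is the set of sentences with value $1$ in every interpretation over $V$.
\end{definition}

We write $V_{c}$ for $V \cap [0,c]$ and $\ker V$ for the perfect kernel of $V$, which consists of the points all of whose neighborhoods in $V$ are uncountable. Recall that a closed set of reals is uncountable iff it has a subset of the order type $\eta$ of the rationals.

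\begin{definition}[Chains, Embeddings]
A \emph{chain} is a countable linear order with a least and a greatest element (possibly equal), carrying the order topology. An \emph{embedding} is a strictly increasing continuous map. We write $X \preceq Y$ if $X$ embeds into $Y$, and $X \preceq_{0} Y$ if some embedding preserves the least element. A \emph{head} of $X$ is a chain $X_{0}$ such that $X = X_{0}$ or $X = X_{0} + X_{1}$ for a chain $X_{1}$.
\end{definition}

Up to isomorphism, the compact chains are the non-empty countable compact sets of reals. For a point $p$ of a compact chain, or of $V \setminus \ker V$, let $\rk(p)$ be its Cantor--Bendixson rank; isolated points have rank $0$. All other points sufficiently near $p$ have smaller rank, and $p$ is a limit of points of each smaller rank. Embeddings do not lower ranks. The \emph{rank} $\rk(K)$ of a compact chain is the largest rank of a point of $K$, and it is attained at finitely many points.

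\begin{theorem}[{\cite[Cor.~23]{BecGolPre08}}]\label{thm:wqo}
The compact chains are well-quasi-ordered by $\preceq_{0}$, and hence by $\preceq$.
\end{theorem}

The cited result concerns labelled orders; giving the least element its own label yields the form above. In particular, every class of compact chains has a \emph{finite basis}, that is, a finite subclass such that each member of the class lies above a member of the subclass.

\begin{definition}[Age, Height]\label{def:age}
The \emph{age} $\Ag(V)$ is the class of chains $X$ having an embedding $f : X \to V$ with $f(\min X) = 0$ and $f(\max X) < 1$. The \emph{height} of $V$ is
$$
h(V) :=
\begin{cases}
\sup \{ \rk(v) + 1 \mid v \in V,\ v < 1 \} & \text{if $V$ is countable,}\\
\rk(0) + 1 & \text{if $V$ is uncountable and $0 \notin \ker V$,}\\
0 & \text{if $0 \in \ker V$.}
\end{cases}
$$
For an ordinal $\alpha$, the \emph{$\alpha$-tests} are the compact chains of rank below $\alpha$ together with $1 + \eta + 1$ and $2 + \eta + 1$. We write $V \sqsubseteq_{\alpha} W$ if every $\alpha$-test in $\Ag(V)$ is in $\Ag(W)$.
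\end{definition}

Ages are closed downwards under $\preceq_{0}$ and contain the one-element chain. The next three lemmata recast standard arguments (cf.~\cite{BaaPreZac07,BecGolPre08}) and are proved in App.~\ref{appendix}.

\begin{lemma}\label{lm:age}
Let $V$ be a G\"odel set and $X$ a chain.
\begin{itemize}
\item[(i)] If $0 \in \ker V$, then $X \in \Ag(V)$.
\item[(ii)] If $X \in \Ag(V)$, $c > 0$, and $V_{c}$ is countable, then $X_{0} \preceq_{0} V_{c}$ for some head $X_{0}$ of $X$.
\item[(iii)] If $V$ is uncountable and a head of $X$ is in $\Ag(V)$, then $X \in \Ag(V)$.
\item[(iv)] $1 + \eta + 1 \in \Ag(V)$ iff $0 \in \ker V$, and $2 + \eta + 1 \in \Ag(V)$ iff $V$ is uncountable.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lm:incl}
$\Ag(V) \subseteq \Ag(W)$ iff one of the following holds:
\begin{itemize}
\item[(a)] $0 \in \ker W$;
\item[(b)] $W$ is uncountable, and for some $c > 0$, $V_{c}$ is countable and in $\Ag(W)$;
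\item[(c)] $V$ is countable, and $V_{c} \in \Ag(W)$ whenever $0 \leq c < 1$.
\end{itemize}
In particular, if $h(V) \leq \alpha$ and $V \sqsubseteq_{\alpha} W$, then $\Ag(V) \subseteq \Ag(W)$.
\end{lemma}

A chain $X$ \emph{refutes} a sentence $\varphi$ if $\varphi$ gets a value in $X$ under some interpretation with countable domain and values in $X + 1$ for which all required infima and suprema exist. The new top element plays the role of $1$.

\begin{lemma}\label{lm:refute}
$\varphi \notin \G_{V}$ iff some chain in $\Ag(V)$ refutes $\varphi$.
\end{lemma}

A \emph{code} of a countable linear order is an isomorphic order on a subset of $\N$. An isomorphism-closed class is $\Sigma^{1}_{1}$ if the set of its codes is. All pointclasses are lightface unless a parameter is displayed. The relations $\preceq$ and $\preceq_{0}$ are $\Sigma^{1}_{1}$, and so is the class of chains refuting a given sentence. We write $|w|$ for the type of a well-order $w$, and $\omega_{1}^{z}$ for the least ordinal with no code recursive in $z$. Besides the usual normal forms, we use the following classical theorems~\cite{Mos09,Sac90}.
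\begin{itemize}
\item \emph{Kleene's theorem}: $\Sigma^{1}_{1}$ is closed under the quantifier $\forall y \in \Delta^{1}_{1}(w)$.
\item \emph{Selection}: If $J$ is $\Delta^{1}_{1}(z)$, $R$ is $\Pi^{1}_{1}(z)$, and $\forall x \in J\, \exists n\, R(x,n)$, then some $\Delta^{1}_{1}(z)$ function $\nu : J \to \N$ satisfies $R(x,\nu(x))$ for all $x \in J$.
\item \emph{Separation}: Between a $\Sigma^{1}_{1}(z)$ set and a $\Pi^{1}_{1}(z)$ superset lies a $\Delta^{1}_{1}(z)$ set.
\item \emph{Boundedness}: A $\Sigma^{1}_{1}(z)$ set of well-orders is bounded below $\omega_{1}^{z}$.
\item \emph{Basis theorem}: Every non-empty $\Sigma^{1}_{2}$ set has a $\Delta^{1}_{2}$ member.
\end{itemize}

\begin{definition}[The Ordinals $\sigma$ and $\delta^{1}_{2}$]
A countable ordinal is \emph{reflecting} if every $\Sigma^{1}_{1}$ class of linear orders containing it contains a smaller ordinal. Let $\sigma$ be the least reflecting ordinal, and $\delta^{1}_{2}$ the least ordinal without a $\Delta^{1}_{2}$ code.
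\end{definition}

This is a parameter-free form of the $\Sigma^{1}_{1}$-reflection of Richter and Aczel~\cite{RicAcz74}. Reflecting ordinals exist because there are only countably many $\Sigma^{1}_{1}$ classes. Their codes form a $\Sigma^{1}_{2}$ set, so $\sigma < \delta^{1}_{2}$. No recursive ordinal is reflecting. Neither is $\ck$, which is the least ordinal $w$ with the $\Sigma^{1}_{1}$ property that every recursive linear order is ill-founded or isomorphic to a suborder of $w$. Thus $\ck < \sigma < \delta^{1}_{2}$.

\section{Expressive Completeness of the Monadic Fragment}\label{sec:expr}

By Lem.~\ref{lm:refute}, the failure of a sentence over $V$ says that $\Ag(V)$ meets a certain $\Sigma^{1}_{1}$ class. We now show that every such statement is expressed by a sentence.

\begin{theorem}[Expressive Completeness]\label{thm:expr}
For every $\Sigma^{1}_{1}$ class $\cS$ of chains there is a sentence $\chi$, containing no predicates other than two unary ones, such that for every G\"odel set $V$,
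$$
\chi \notin \G_{V} \quad \text{iff} \quad \cS \cap \Ag(V) \neq \emptyset .
$$
\end{theorem}

\begin{proof}
If $\cS$ is empty, take $\bot \imp \bot$. If $\cS$ has finite members, let $n$ be their least size. Then $\cS$ meets $\Ag(V)$ iff $V$ has at least $n$ elements below $1$, and we take the universal closure of $P(x_{n}) \lor \bigvee_{1 \leq i < n} (P(x_{i+1}) \imp P(x_{i}))$. Assume from now on that $\cS$ is non-empty and that all its members are infinite.

\textit{Step 1: classical conditions.} Consider an interpretation of the unary predicates $P, Q$ in which $\theta := \exists x (P(x) \lor Q(x))$ has a value $s < 1$. We let formulae stand for their values, and define
\begin{align*}
m(x) &:= \forall y \big( (P(y) \imp P(x)) \lor P(y) \big),\\
g(u) &:= \exists y \big( (Q(y) \imp P(u)) \land (P(u) \imp Q(y)) \land P(y) \big).
\end{align*}
Then $m(x) = \inf \{ P(y) \mid P(y) > P(x) \}$. In $g(u)$, an individual $y$ contributes $P(y)$ if $Q(y) = P(u)$, and at most $P(u)$ otherwise. Hence
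\begin{equation}\label{eq:g}
r \leq g(u) \leq \max(r, P(u)), \quad \text{where } r = \sup \{ P(y) \mid Q(y) = P(u) \}.
\end{equation}

The \emph{basic conditions} are the comparisons $\varphi \leq \psi$ and $\varphi < \psi$ between atoms, together with $P(x) \leq \bot$, $P(x) \leq g(u)$, and $m(x) \leq P(x)$. A \emph{condition} $\Psi$ is a classical statement built from basic conditions by $\land, \lor, \forall, \exists$. Let $\Psi^{*}$ be the formula obtained by writing $\varphi \imp \psi$ for $\varphi \leq \psi$ and $(\psi \imp \varphi) \imp \psi$ for $\varphi < \psi$. A true basic condition translates to a formula of value $1$. A false one translates to a formula with the value of $\psi$, which is at most $s$. By induction, $\Psi^{*}$ has value $1$ if $\Psi$ holds and value at most $s$ otherwise. So for closed $\Psi$ and any interpretation,
\begin{equation}\label{eq:cond}
\Psi^{*} \imp \theta \text{ has value} < 1 \quad \text{iff} \quad \theta \text{ has value} < 1 \text{ and $\Psi$ holds.}
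\end{equation}

An interpretation determines a classical structure $(X, <_{X}, R)$. Here $X$ is the set of values of $P$, the order $<_{X}$ is that of the reals, and $R(b,t)$ holds for $b,t \in X$ iff $P(y) = b$ and $Q(y) = t$ for some $y$. The negation of a comparison between atoms is again such a comparison, so every first-order statement about this structure is a condition.

\textit{Step 2: coding arithmetic in $R$.} Let $(X,<_{X})$ be a chain with universe $\N$, and let $Z \subseteq \N$. Let $\cE$ be the family consisting of
\begin{itemize}
\item the singletons $\{a\}$ with $a \in Z$;
\item the two-element sets on which $<_{X}$ agrees with the usual order $<$ of $\N$;
\item the sets $\{a, b, a+b\}$ with $0 < a < b$, and $\{0, a, b, ab\}$ with $1 < a < b$.
\end{itemize}
Choose an element $t_{a} <_{X} a$ for each $a$ that is a limit from the left in $X$, and an element $c_{E} \notin E$ for each $E \in \cE$. There are countably many choices, each with infinitely many candidates, so all chosen elements can be made distinct. Put
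$$
R := \{ (b, t_{a}) \mid t_{a} <_{X} b <_{X} a \} \cup \{ (b, c_{E}) \mid E \in \cE,\ b \in E \cup \{c_{E}\} \}.
$$
Every element of $X$ is the first coordinate of a pair in $R$. The members of $\cE$ are exactly the sets $\{ b \neq c \mid R(b,c) \}$ with $R(c,c)$. Those of size one define $Z$. Those of size two, together with $<_{X}$, define $<$, and hence zero and successor. Those of sizes three and four then define addition and multiplication, the case of equal arguments being recovered from the arguments $a$ and $a+1$. Thus there are first-order formulae, independent of $X$, $Z$, and the choices made, that define $<, +, \cdot$, and $Z$ in $(X, <_{X}, R)$.

\textit{Step 3: the sentence.} Fix an arithmetical formula $\gamma$ such that a chain on $\N$ is in $\cS$ iff $\gamma(<_{X}, Z_{0})$ holds for some set $Z_{0}$. We read a set $Z$ as coding the set $Z_{0} = \{ n \mid 2n \in Z \}$ and the relation $e = \{ (n,a) \mid 2((n+a)^{2} + n) + 1 \in Z \}$. Let $\mathsf{T}$ be the finitely axiomatized theory of non-negative parts of discretely ordered rings, with the added axiom that every number is even or odd. Let $\Psi$ be the conjunction of the following conditions.
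\begin{itemize}
\item[(C1)] $X$ contains the real number $0$ and has a greatest element.
\item[(C2)] If $P(x)$ is a limit from the right in the order $X$, then $m(x) \leq P(x)$.
\item[(C3)] If $P(x)$ is a limit from the left in the order $X$, then there is a $u$ such that $P(u) < P(x) \leq g(u)$, and $P(y) < P(x)$ for all $y$ with $Q(y) = P(u)$.
\item[(C4)] The formulae of Step 2 define on $X$ a model $\mathcal{N}$ of $\mathsf{T}$ and a set $Z$ such that $\gamma(<_{X}, Z_{0})$ holds in $\mathcal{N}$ and $e$ is a strictly increasing or strictly decreasing function from $\mathcal{N}$ to $(X, <_{X})$.
\item[(C5)] Either $e$ is decreasing and has infimum $\min X$ in the order $X$, or $\min X$ is isolated in the order $X$. The second alternative is included only if some member of $\cS$ has an isolated least element.
\end{itemize}
We set $\chi := \Psi^{*} \imp \theta$.

\textit{Step 4: verification.} Suppose that $f$ witnesses $X \in \Ag(V)$, where $X \in \cS$ has universe $\N$. Choose $Z$ coding a witness for $\gamma$ and a strictly monotone sequence in $X$; if $\min X$ is not isolated, let the sequence decrease to $\min X$. Build $R$ as in Step 2. Take $R$ as the domain, and give $P$ and $Q$ the values $f(b)$ and $f(t)$ at the individual $(b,t)$. Then $\theta$ has value $f(\max X) < 1$, and the associated structure is isomorphic to $(X, <_{X}, R)$ via $f$. This gives (C1), (C4), and (C5). Continuity of $f$ gives (C2). It also gives (C3), by (\ref{eq:g}), if for $P(x) = f(a)$ we take $u$ with $P(u) = f(t_{a})$. Hence $\chi \notin \G_{V}$ by (\ref{eq:cond}).

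Conversely, suppose $\chi \notin \G_{V}$. By (\ref{eq:cond}), $\Psi$ holds in an interpretation with $X \subseteq V \setminus \{1\}$. By (C2), (C3), and (\ref{eq:g}), every one-sided limit in the order $X$ is a limit in the reals, so the inclusion of $X$ into $V$ is continuous. If $\mathcal{N}$ is standard, then $X \in \cS \cap \Ag(V)$, and we are done.

If $\mathcal{N}$ is nonstandard, then each of its final segments has a subset of type $\eta$, since the rounded midpoint of two elements at infinite distance is at infinite distance from both. Under the first alternative of (C5), $e$ carries such a subset into every neighborhood of $0$ in $V$. Then $0 \in \ker V$, and $\cS \subseteq \Ag(V)$ by Lem.~\ref{lm:age}(i). Under the second alternative, $e$ shows that $V$ is uncountable, and some member of $\cS$ has a one-element head. That member is in $\Ag(V)$ by Lem.~\ref{lm:age}(iii).
\qed
\end{proof}

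\begin{corollary}\label{cor:exact}
For arbitrary G\"odel sets $V$ and $W$, the following are equivalent:
\begin{itemize}
\item[(i)] $\G_{W} \subseteq \G_{V}$;
\item[(ii)] every sentence of $\G_{W}$ built from two unary predicates is in $\G_{V}$;
\item[(iii)] every $\Sigma^{1}_{1}$ class of chains that meets $\Ag(V)$ meets $\Ag(W)$.
\end{itemize}
\end{corollary}

\begin{proof}
Trivially (i) implies (ii). Thm.~\ref{thm:expr} shows that (ii) implies (iii), and Lem.~\ref{lm:refute} shows that (iii) implies (i).
\qed
\end{proof}

Our examples use well-ordered G\"odel sets. If $V$ has order type $\beta + 1$, then $\Ag(V)$ consists of the successor ordinals that are at most $\beta$.

\begin{proposition}\label{prop:one}
G\"odel sets of types $\omega^{\omega} + 1$ and $\omega^{\omega} + 2$ have different logics, but validate the same sentences built from one unary predicate.
\end{proposition}

\begin{proof}
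The ages differ only in the chain $\omega^{\omega} + 1$. Its isomorphism class is $\Sigma^{1}_{1}$, so the logics differ by Cor.~\ref{cor:exact}. Let $\varphi$ contain only the unary predicate $P$. Its value depends only on the set of values of $P$, and is first-order definable from this set in the order of truth values. So ``$X$ is a chain refuting $\varphi$'' is a monadic second-order property of a countable order $X$. Any such property that holds of a countable ordinal holds of an ordinal below $\omega^{\omega}$~\cite{BucSie73}. Now apply Lem.~\ref{lm:refute}.
\qed
\end{proof}

\section{Characteristic Sentences and the Classification}\label{sec:class}

If a chain has a recursive code, Thm.~\ref{thm:expr} applied to its isomorphism class already gives it a characteristic sentence. Our task is to handle an arbitrary compact chain, knowing only that its rank is below $\sigma$. We begin by reducing embeddability to conditions at finitely many points.

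\begin{definition}[Germs, Partitions]
For a point $q \neq \min X$ of a chain $X$, let $J^{-}_{X}(q)$ be the class of compact chains that, for every $x < q$, have an embedding into $X$ with range in the open interval $(x,q)$. Let $J^{-}_{X}(\min X) := \emptyset$, and define $J^{+}_{X}(q)$ symmetrically.

A \emph{partition} of a compact chain $K$ is a decomposition $K = [a_{1},b_{1}] + \cdots + [a_{n},b_{n}]$ with chosen \emph{centers} $p_{i} \in [a_{i},b_{i}]$. It \emph{fits} points $q_{1} < \cdots < q_{n}$ of $X$ if
$$
[a_{i},y] \in J^{-}_{X}(q_{i}) \text{ for } a_{i} \leq y < p_{i} \qquad \text{and} \qquad [y,b_{i}] \in J^{+}_{X}(q_{i}) \text{ for } p_{i} < y \leq b_{i}.
$$
It is \emph{regular} if it fits its own centers in $K$.
\end{definition}

We let $\eps$ range over $\{-,+\}$. Each $J^{\eps}_{X}(q)$ is closed under finite sums and, among compact chains, closed downwards under $\preceq$. If $K$ is compact, the members of $J^{\eps}_{K}(p)$ have rank below $\rk(p)$, and every embedding $f : K \to X$ satisfies $J^{\eps}_{K}(p) \subseteq J^{\eps}_{X}(f(p))$. The next lemma adapts~\cite[Thm.~18 and Lem.~22]{BecGolPre08}; see App.~\ref{appendix} for a proof.

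\begin{lemma}\label{lm:part}
Let $K$ be a compact chain. (i) If a partition of $K$ fits $q_{1} < \cdots < q_{n}$ in a chain $X$, then some embedding of $K$ into $X$ sends each $p_{i}$ to $q_{i}$. (ii) $K$ has a regular partition with $p_{1} = \min K$.
\end{lemma}

\begin{lemma}\label{lm:pi}
(i) There are a $\Sigma^{1}_{1}$ and a $\Pi^{1}_{1}$ relation in $(X,w)$, each of which holds for a well-order $w$ iff $X$ codes a compact chain of rank below $|w|$. (ii) On codes of compact chains, $\preceq$ and $\preceq_{0}$ agree with $\Pi^{1}_{1}$ relations.
\end{lemma}

\begin{proof}
\textit{Claim (i).} The sequence of Cantor--Bendixson derivatives of $X$ along a well-order $w$ is the unique solution of an arithmetical recursion. We may therefore quantify over it either existentially or universally, and say that every point gets a rank below $|w|$. Given this, $X$ is compact iff on each closed interval the rank attains a maximum, and does so at finitely many points. This arithmetical condition is clearly necessary. For sufficiency, we show that each closed interval is compact, by induction on its maximal rank. Given an open cover, remove from the interval finitely many basic open intervals, each inside a member of the cover, that together contain the points of maximal rank. What remains is a finite union of closed intervals with smaller maxima.

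\textit{Claim (ii).} Given compact $K$ and $L$, consider pairs $(I,I')$ of closed intervals of $K$ and $L$. Let $\mathcal{R}$ be the least set of pairs that contains $(I,I')$ whenever $I$ has a partition, and $I'$ has points $q_{1} < \cdots < q_{n}$, satisfying the following clause and its mirror image for each $i$:
\begin{quote}
if $a_{i} \leq y < p_{i}$, then $q_{i} \neq \min I'$, and for each $x < q_{i}$ in $I'$ there is a closed interval $I'' \subseteq (x,q_{i})$ with $([a_{i},y], I'') \in \mathcal{R}$.
\end{quote}
As the least fixed point of a monotone arithmetical operator, $\mathcal{R}$ is $\Pi^{1}_{1}$ uniformly in the codes. If $(I,I') \in \mathcal{R}$, then $I \preceq I'$, by induction on the generation of $\mathcal{R}$ and Lem.~\ref{lm:part}(i).

We prove the converse by induction on $\rk(I)$. Given an embedding $f : I \to I'$, take a regular partition of $I$ and put $q_{i} := f(p_{i})$. For $a_{i} \leq y < p_{i}$, the interval $[a_{i},y]$ belongs to $J^{-}_{I}(p_{i}) \subseteq J^{-}_{I'}(q_{i})$ and has smaller rank than $I$. So the induction hypothesis gives the clause, and likewise its mirror image.

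Thus $K \preceq L$ iff $(K,L) \in \mathcal{R}$. For $\preceq_{0}$, require in addition that $p_{1} = \min K$ and $q_{1} = \min L$ in the last step.
\qed
\end{proof}

\begin{lemma}\label{lm:hyp}
If $K$ is a compact chain with $\rk(K) < \omega_{1}^{z}$, then there is a compact chain $K'$ with a $\Delta^{1}_{1}(z)$ code such that $K \preceq K' \preceq K$.
\end{lemma}

\begin{proof}
We use induction on $\rk(K)$. Take a regular partition of $K$, a center $p$ of rank $\beta$, and a side $\eps$ for which $J := J^{\eps}_{K}(p)$ is non-empty. Let $\cF$ be a finite $\preceq$-basis of the compact chains of rank below $\beta$ that are not in $J$. Then
\begin{equation}\label{eq:J}
J = \{ C \mid C \text{ is compact, } \rk(C) < \beta, \text{ and } F \npreceq C \text{ for all } F \in \cF \}.
\end{equation}
By the induction hypothesis, we may assume that the members of $\cF$ have $\Delta^{1}_{1}(z)$ codes. Since $\beta$ has a code recursive in $z$, Lem.~\ref{lm:pi} shows that $J$, viewed as a set of codes, is $\Delta^{1}_{1}(z)$.

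Let $(d_{n})_{n \in H}$ be the standard parametrization of the $\Delta^{1}_{1}(z)$ reals, in which $H$ is $\Pi^{1}_{1}(z)$ and $d_{n}$ is $\Delta^{1}_{1}(z)$ uniformly in $n \in H$. The set $H_{J} := \{ n \in H \mid d_{n} \in J \}$ is $\Pi^{1}_{1}(z)$. By the induction hypothesis, for each $C \in J$ there is an $n$ with $n \in H_{J}$ and $C \preceq d_{n}$, and this relation between $C$ and $n$ is $\Pi^{1}_{1}(z)$ by Lem.~\ref{lm:pi}(ii). Selection gives a $\Delta^{1}_{1}(z)$ function choosing such an $n$. Its range is $\Sigma^{1}_{1}(z)$, so by separation it lies in a $\Delta^{1}_{1}(z)$ subset of $H_{J}$. List this subset with infinite repetitions. We obtain a $\Delta^{1}_{1}(z)$ sequence $C^{\eps}_{0}, C^{\eps}_{1}, \ldots$ in $J$ such that each member of $J$ embeds into infinitely many of its terms.

Now replace the interval with center $p$ by
$$
(C^{-}_{0} + C^{-}_{1} + \cdots) + \{p'\} + (\cdots + C^{+}_{1} + C^{+}_{0}),
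$$
omitting the side $\eps$ if $J^{\eps}_{K}(p) = \emptyset$. Doing so for all centers gives a compact chain $K'$ with a $\Delta^{1}_{1}(z)$ code and a partition with centers $p'$. The partition of $K$ fits the points $p'$, because $J^{\eps}_{K}(p) \subseteq J^{\eps}_{K'}(p')$. The partition of $K'$ fits the points $p$, because $J^{\eps}_{K}(p)$ is closed under finite sums and closed subintervals. Lem.~\ref{lm:part}(i) gives both embeddings.
\qed
\end{proof}

The definition of $\sigma$ describes an ordinal $\beta < \sigma$ only from below: it supplies a $\Sigma^{1}_{1}$ class whose least ordinal is $\beta$, but which may contain larger ones. The key observation is that this is enough. If we overestimate $\beta$ or the chains $F$ in (\ref{eq:J}), then the class so defined can only grow.

\begin{lemma}\label{lm:describe}
Let $p$ be a point of rank $\beta < \sigma$ in a compact chain $K$. There is a $\Sigma^{1}_{1}$ set $T_{K,p}$ of triples $(X,q,w)$, with $X$ a code of a chain, $q \in X$, and $w$ a code of a linear order, such that:
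\begin{itemize}
\item[(a)] $(X,q,w) \in T_{K,p}$ whenever $(X,q) \cong (K,p)$ and $w$ has type $\beta$;
\item[(b)] if $(X,q,w) \in T_{K,p}$ and $w$ is a well-order, then $J^{\eps}_{K}(p) \subseteq J^{\eps}_{X}(q)$ for both $\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $\beta$. If $\beta = 0$, both classes $J^{\eps}_{K}(p)$ are empty, and we take all triples. Let $\beta > 0$, and fix a $\Sigma^{1}_{1}$ class $\mathcal{D}$ of linear orders containing $\beta$ and no smaller ordinal. For each $\eps$, let $\cF^{\eps}$ be a finite $\preceq$-basis of the compact chains of rank below $\beta$ outside $J^{\eps}_{K}(p)$.

For $F \in \cF^{-} \cup \cF^{+}$, take a regular partition of $F$ with centers $r_{1} < \cdots < r_{k}$. Let $U_{F}$ be the $\Sigma^{1}_{1}$ set of pairs $(Y,w)$ for which there are points $y_{1} < \cdots < y_{k}$ of the chain $Y$ and suborders $w_{1}, \ldots, w_{k}$ of $w$ with $(Y,y_{j},w_{j}) \in T_{F,r_{j}}$ for all $j$. By the induction hypothesis, $(F,w) \in U_{F}$ whenever $w$ has type $\beta$. By the induction hypothesis and Lem.~\ref{lm:part}(i), $F \preceq Y$ whenever $(Y,w) \in U_{F}$ and $w$ is a well-order.

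Put $(X,q,w)$ into $T_{K,p}$ iff $w \in \mathcal{D}$ and, for each $\eps$, there are chains $Y_{F}$ with $(Y_{F},w) \in U_{F}$, one for each $F \in \cF^{\eps}$, such that
\begin{quote}
$(\ast)$ for every $B \in \Delta^{1}_{1}(w)$, if $B$ codes a compact chain of rank below $|w|$ and $Y_{F} \npreceq B$ for all $F \in \cF^{\eps}$, then $B \in J^{\eps}_{X}(q)$.
\end{quote}
We express the first hypothesis of $(\ast)$ by the $\Pi^{1}_{1}$ relation of Lem.~\ref{lm:pi}(i). The second hypothesis is $\Pi^{1}_{1}$ and the conclusion is $\Sigma^{1}_{1}$. By Kleene's theorem $(\ast)$ is $\Sigma^{1}_{1}$. Only finitely many sets $U_{F}$ occur, so $T_{K,p}$ is $\Sigma^{1}_{1}$ without parameters.

For (a), take $Y_{F} := F$; then $(\ast)$ holds by the choice of $\cF^{\eps}$. For (b), let $C \in J^{\eps}_{K}(p)$. Since $w \in \mathcal{D}$ is a well-order, $\rk(C) < \beta \leq |w| < \omega_{1}^{w}$. Lem.~\ref{lm:hyp} gives a compact $B \in \Delta^{1}_{1}(w)$ with $C \preceq B \preceq C$, and so $\rk(B) < |w|$. If $Y_{F} \preceq B$ for some $F \in \cF^{\eps}$, then $F \preceq Y_{F} \preceq B \preceq C$, contradicting $F \notin J^{\eps}_{K}(p)$. Hence $(\ast)$ gives $B \in J^{\eps}_{X}(q)$, and therefore $C \in J^{\eps}_{X}(q)$.
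\qed
\end{proof}

Well-foundedness of $w$ is not $\Sigma^{1}_{1}$, so we let the G\"odel set enforce it. Say that a linear order $w$ is \emph{carried} at $q \in X$ if there are sets $Z_{i} \subseteq X$, for $i \in w$, such that $q$ is a limit point of each $Z_{i}$, and every point of $Z_{j}$ is a limit point of $Z_{i}$ whenever $i <_{w} j$. This relation is $\Sigma^{1}_{1}$. In a compact chain, the derivatives show that $\rk(p)$ is carried at $p$. If a carried order has a descending sequence $i_{0}, i_{1}, \ldots$, then $\bigcup_{k} Z_{i_{k}}$ has no isolated points and has $q$ as a limit point. Consequently, for any embedding $f$ of $X$ into a G\"odel set $V$,
\begin{equation}\label{eq:carry}
\text{if an ill-founded order is carried at $q$, then } f(q) \in \ker V .
\end{equation}

\begin{theorem}[Characteristic Sentences]\label{thm:char}
For every compact chain $K$ of rank below $\sigma$ there is a sentence $\chi_{K}$, built from two unary predicates, such that for every G\"odel set $V$, $\chi_{K} \notin \G_{V}$ iff $K \in \Ag(V)$.
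\end{theorem}

\begin{proof}
Take a regular partition of $K$ with centers $\min K = p_{1} < \cdots < p_{n}$. Let $\cS$ be the $\Sigma^{1}_{1}$ class of chains having a code $X$, points $\min X = q_{1} < \cdots < q_{n}$, and orders $w_{i}$ such that $w_{i}$ is carried at $q_{i}$ and $(X,q_{i},w_{i}) \in T_{K,p_{i}}$ for all $i$. Then $K \in \cS$ by Lem.~\ref{lm:describe}(a). By Thm.~\ref{thm:expr}, it suffices to show that $K \in \Ag(V)$ whenever some $X \in \cS$ is in $\Ag(V)$.

If all $w_{i}$ are well-orders, then $K \preceq_{0} X$ by Lem.~\ref{lm:describe}(b) and~\ref{lm:part}(i). If $w_{1}$ is ill-founded, then $0 \in \ker V$ by (\ref{eq:carry}), and Lem.~\ref{lm:age}(i) applies. In the remaining case, $w_{1}$ is a well-order and $V$ is uncountable by (\ref{eq:carry}). Then the head $[a_{1},b_{1}]$ of $K$ satisfies $[a_{1},b_{1}] \preceq_{0} X$, as in the first case, and Lem.~\ref{lm:age}(iii) applies.
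\qed
\end{proof}

One more lemma is needed to bound the ranks that a logic can detect.

\begin{lemma}\label{lm:basis}
If a $\Sigma^{1}_{1}$ class $\cS$ contains a compact chain $K$, then it contains a compact chain $K' \preceq_{0} K$ of rank below $\delta^{1}_{2}$.
\end{lemma}

\begin{proof}
Let $\mathcal{M}$ be the class of $\preceq_{0}$-minimal elements among the compact members of $\cS$. A chain $L$ is in $\mathcal{M}$ iff $L \in \cS$, $L$ is compact, and $L \preceq_{0} C$ for every closed $C \subseteq L$ with $\min L \in C$ and $C \in \cS$. Compactness is $\Pi^{1}_{1}$, since it says that every subset has a supremum. The last clause is $\Pi^{1}_{1}$ by Lem.~\ref{lm:pi}(ii). So $\mathcal{M}$ is $\Sigma^{1}_{2}$.

By Thm.~\ref{thm:wqo}, $K$ lies above a member of $\mathcal{M}$, and $\mathcal{M}$ has a finite number $n$ of classes under mutual $\preceq_{0}$-embeddability. The $n$-tuples of pairwise inequivalent members of $\mathcal{M}$ form a non-empty $\Sigma^{1}_{2}$ set. By the basis theorem one such tuple is $\Delta^{1}_{2}$, so some $K' \preceq_{0} K$ in $\mathcal{M}$ has a $\Delta^{1}_{2}$ code $z$. The orders carried at points of $K'$ form a $\Sigma^{1}_{1}(z)$ set. They are well-orders, since every non-empty subset of $K'$ has an isolated point. By boundedness, $\rk(K') < \omega_{1}^{z} \leq \delta^{1}_{2}$.
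\qed
\end{proof}

\begin{theorem}[Classification]\label{thm:main}
Let $V$ and $W$ be G\"odel sets.
\begin{itemize}
\item[(i)] $V \sqsubseteq_{\delta^{1}_{2}} W$ implies $\G_{W} \subseteq \G_{V}$, and $\G_{W} \subseteq \G_{V}$ implies $V \sqsubseteq_{\sigma} W$.
\item[(ii)] If $h(V) \leq \sigma$, then $\G_{W} \subseteq \G_{V}$ iff $\Ag(V) \subseteq \Ag(W)$, that is, iff one of the conditions (a)--(c) of Lem.~\ref{lm:incl} holds.
\item[(iii)] If $h(V) < \sigma$, then $\G_{W} = \G_{V}$ iff $\Ag(V) = \Ag(W)$.
\end{itemize}
\end{theorem}

\begin{proof}
\textit{Claim (i).} The second implication follows from Thm.~\ref{thm:char} for the compact tests. For the other two tests it follows from Cor.~\ref{cor:exact}, as their isomorphism classes are $\Sigma^{1}_{1}$.

For the first implication, assume $V \sqsubseteq_{\delta^{1}_{2}} W$ and let a $\Sigma^{1}_{1}$ class $\cS$ meet $\Ag(V)$. By Cor.~\ref{cor:exact} we must show that $\cS$ meets $\Ag(W)$. If $0 \in \ker V$, then $0 \in \ker W$, and Lem.~\ref{lm:age}(i) applies. If $V$ is countable, let $\cS'$ be the class of chains $K$ such that $X \preceq_{0} K$ for some $X \in \cS$. Otherwise $V$ and $W$ are both uncountable, and we let $\cS'$ be the class of $K$ such that $X_{0} \preceq_{0} K$ for some head $X_{0}$ of some $X \in \cS$. In either case $\cS'$ is $\Sigma^{1}_{1}$ and contains a countable $V_{c}$ with $c < 1$; the second case uses Lem.~\ref{lm:age}(ii). By Lem.~\ref{lm:basis}, $\cS'$ contains a $\delta^{1}_{2}$-test that lies in $\Ag(V)$, and hence in $\Ag(W)$. So $\cS$ meets $\Ag(W)$; the second case uses Lem.~\ref{lm:age}(iii).

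\textit{Claim (ii).} Combine (i) with Lem.~\ref{lm:incl} and~\ref{lm:refute}.

\textit{Claim (iii).} Equal ages give equal logics by Lem.~\ref{lm:refute}. Suppose $\G_{W} = \G_{V}$ and put $\beta := h(V)$. By (ii) it suffices to show $h(W) \leq \beta$. By (i), the two ages contain the same $\sigma$-tests. So $V$ and $W$ fall under the same case of Def.~\ref{def:age}, and in the third case there is nothing to prove. Assume $h(W) > \beta$.

If $V$ and $W$ are countable, then $W$ has a point below $1$ of rank $\beta$. A small clopen neighborhood of it, together with $0$, is a compact chain of rank $\beta < \sigma$ in $\Ag(W)$. This chain is then in $\Ag(V)$, which gives $h(V) > \beta$, a contradiction.

If $V$ and $W$ are uncountable, then $\beta = \xi + 1$, where $\xi$ is the rank of $0$ in $V$, and $0$ has rank at least $\beta$ in $W$. Choose points of rank $\xi$ in $W$ decreasing to $0$, with disjoint clopen neighborhoods of rank $\xi$ that lie below $1$ and converge to $0$. The union of these neighborhoods and $\{0\}$ is a compact chain of rank $\beta$ in $\Ag(W)$ whose least element has rank $\beta$. It is then in $\Ag(V)$, which gives $\xi \geq \beta$, a contradiction.
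\qed
\end{proof}

\begin{theorem}[Optimality]\label{thm:opt}
(i) There are G\"odel sets $W$ and $V$ of heights $\sigma$ and $\sigma + 1$ such that $\G_{V} = \G_{W}$ but $V \not\sqsubseteq_{\sigma+1} W$. (ii) For every $\alpha < \delta^{1}_{2}$ there are G\"odel sets whose ages contain the same $\alpha$-tests but whose logics differ. Hence no ordinal bound in Thm.~\ref{thm:char} or Thm.~\ref{thm:main} can be improved.
\end{theorem}

\begin{proof}
\textit{Claim (i).} Let $W$ and $V$ have types $\omega^{\sigma} + 1$ and $\omega^{\sigma} + 2$. Then $\Ag(V)$ consists of $\Ag(W)$ and the further chain $\omega^{\sigma} + 1$, of rank $\sigma$. Suppose a $\Sigma^{1}_{1}$ class $\cS$ contains this chain. For a linear order $w$, let $\omega^{w}$ be the lexicographic order on finite non-increasing sequences from $w$. The class of $w$ with $\omega^{w} + 1 \in \cS$ is $\Sigma^{1}_{1}$ and contains $\sigma$, so it contains some $\beta < \sigma$. Since $\omega^{\beta} + 1 \in \Ag(W)$, Cor.~\ref{cor:exact} gives $\G_{V} = \G_{W}$.

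\textit{Claim (ii).} We may assume $\alpha > 0$. Let $u$ be a $\Delta^{1}_{2}$ code of $\omega^{\alpha}$. Since $\{u\}$ is $\Sigma^{1}_{2}$, there are linear orders $w_{x,y}$, uniformly recursive in the reals $x,y$, such that $x = u$ iff some $w_{x,y}$ is a well-order. Let $\cS$ be the $\Sigma^{1}_{1}$ class of chains $1 + x + w_{x,y} + 1$ with $x$ a linear order. It has well-ordered members, all longer than $\omega^{\alpha}$. Let $W$ have type $\omega^{\alpha} + 1$, and let $V$ be well-ordered and so long that $\cS$ meets $\Ag(V)$. In both ages the $\alpha$-tests are the successor ordinals below $\omega^{\alpha}$. But $\cS$ is disjoint from $\Ag(W)$, so $\G_{W} \not\subseteq \G_{V}$.
\qed
\end{proof}

We end with two applications. The first describes the definable classes by a closure condition, in the manner of Goldblatt and Thomason~\cite{GolTho75}.

\begin{corollary}\label{cor:gt}
Let $\mathcal{U}$ be the class of countable G\"odel sets of height at most $\sigma$. For $\mathcal{C} \subseteq \mathcal{U}$, the following are equivalent:
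\begin{itemize}
\item[(i)] $\mathcal{C} = \{ V \in \mathcal{U} \mid \varphi \in \G_{V} \}$ for a single sentence $\varphi$;
\item[(ii)] $\mathcal{C}$ contains every $V \in \mathcal{U}$ such that each $V_{c}$ with $0 \leq c < 1$ lies in the age of some member of $\mathcal{C}$.
\end{itemize}
\end{corollary}

\begin{proof}
Lem.~\ref{lm:refute} shows that (i) implies (ii). Assume (ii), and let $\cF$ be a finite $\preceq_{0}$-basis of the compact chains of rank below $\sigma$ that lie in the age of no member of $\mathcal{C}$. Put $\varphi := \bigwedge_{F \in \cF} \chi_{F}$. By Thm.~\ref{thm:char}, $\varphi$ is valid over every member of $\mathcal{C}$. If $V \in \mathcal{U} \setminus \mathcal{C}$, then by (ii) we have $F \preceq_{0} V_{c}$ for some $F \in \cF$ and $c < 1$, so $\varphi \notin \G_{V}$.
\qed
\end{proof}

The second concerns the logic $\mathsf{L}(\alpha)$ of the constant domain frame on an ordinal $\alpha > 0$, studied in~\cite{MinTakOno90}. For countable $\alpha$, this is the G\"odel logic of the chain of upward closed subsets of $\alpha$, which has the reversed order type $(\alpha + 1)^{*}$.

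\begin{corollary}
If $0 < \alpha < \omega^{\sigma}$ and $\alpha < \beta < \omega_{1}$, then $\mathsf{L}(\alpha) \neq \mathsf{L}(\beta)$. On the other hand, $\mathsf{L}(\omega^{\sigma} + 1) = \mathsf{L}(\omega^{\sigma} + 2)$.
\end{corollary}

\begin{proof}
The age belonging to the frame $\alpha$ consists of the chains $X \preceq_{0} [1,\alpha]^{*}$. The chain $[1,\alpha+1]^{*}$ has rank below $\sigma$ and is in the age for $\beta$ but not in the age for $\alpha$, so Thm.~\ref{thm:char} gives the first claim. The ages in the second claim differ only in $(\omega^{\sigma} + 3)^{*}$. As in Thm.~\ref{thm:opt}(i), a $\Sigma^{1}_{1}$ class containing this chain contains $(\omega^{\xi} + 3)^{*}$ for some $\xi < \sigma$, and Cor.~\ref{cor:exact} applies.
\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that a G\"odel set of height below $\sigma$ is determined by its first-order logic up to equality of ages, and that $\sigma$ is the first height at which this fails. At greater heights Cor.~\ref{cor:exact} still gives an exact criterion, but that criterion refers to definability and is not purely topological. Since $\sigma < \delta^{1}_{2}$, Thm.~\ref{thm:opt} shows that no single relation $\sqsubseteq_{\alpha}$ characterizes inclusion between all G\"odel logics.

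For the proposal of~\cite{Lyo20}, Thm.~\ref{thm:expr} and Cor.~\ref{cor:gt} say which conditions on truth values can be imposed by adding an axiom schema to $\calc$. They do not assert that the extended calculus is complete for the resulting class. A natural next problem is to classify linear frames with non-constant domains. Thm.~\ref{thm:expr} does not transfer directly to that setting, since conditions (C2) and (C3) rely on every individual being available at every world.

\appendix

\section{Proofs}\label{appendix}

\begin{proof}[of Lem.~\ref{lm:age}]
We first show that for every non-empty perfect $H \subseteq [0,1]$, each chain $X$ embeds into $H \setminus \{\max H\}$ with $\min X$ sent to $\min H$. Insert a copy of $\eta$ between any two consecutive points of $X$, and add one above $\max X$. The result $X'$ has type $1 + \eta$, and the inclusion of $X$ into $X'$ is continuous. All but countably many points of $H$ are limits of $H$ from both sides, and every non-empty relatively open subset of $H$ is uncountable. So some countable set $D$ of two-sided limits is dense in $H$. Then $\{\min H\} \cup D$ has type $1 + \eta$, omits $\max H$, and its order topology is the one inherited from the reals. An isomorphism from $X'$ onto this set gives the embedding.

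\textit{Claim (i).} Take $H = \ker V$.

\textit{Claim (ii).} If $\min X$ is isolated, take the one-element head. Otherwise, let $f$ witness $X \in \Ag(V)$. The initial segment $\{ x \mid f(x) \leq c \}$ is infinite by continuity, and it has no subset of type $\eta$ because $V_{c}$ is countable. So it contains two consecutive points $x < x'$, and $[\min X, x]$ is the required head.

\textit{Claim (iii).} By (i) we may assume $0 \notin \ker V$. Fix $c$ with $0 < c < \min \ker V$. A head of a head is a head, so (ii) gives a head $X_{0} \preceq_{0} V_{c}$ of $X$. If $X = X_{0} + X_{1}$, embed $X_{1}$ into $\ker V \setminus \{1\}$ as above and take the union of the two embeddings.

\textit{Claim (iv).} The implications from right to left follow from (i) and (iii). Conversely, the closure of an embedded copy of $1 + \eta + 1$ is perfect, and a G\"odel set with a subset of type $\eta$ is uncountable.
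\qed
\end{proof}

\begin{proof}[of Lem.~\ref{lm:incl}]
Condition (a) suffices by Lem.~\ref{lm:age}(i), and (b) suffices by Lem.~\ref{lm:age}(ii) and (iii). Condition (c) suffices because each $X \in \Ag(V)$ satisfies $X \preceq_{0} V_{c}$ for some $c < 1$. Conversely, assume $\Ag(V) \subseteq \Ag(W)$ and $0 \notin \ker W$. By Lem.~\ref{lm:age}(iv), $0 \notin \ker V$, and $V$ is countable if $W$ is. Every countable $V_{c}$ with $c < 1$ is in $\Ag(V)$, so (b) or (c) holds.

For the last claim, let $h(V) \leq \alpha$ and $V \sqsubseteq_{\alpha} W$. If $0 \in \ker V$, then (a) holds by Lem.~\ref{lm:age}(iv). If $V$ is countable, then each $V_{c}$ with $c < 1$ is an $\alpha$-test, and (c) holds. Otherwise $W$ is uncountable and $V_{c}$ is an $\alpha$-test for all small $c > 0$, so (b) holds.
\qed
\end{proof}

\begin{proof}[of Lem.~\ref{lm:refute}]
An embedding witnessing $X \in \Ag(V)$ extends to $X + 1$ by sending the new top to $1$. The extension preserves the connectives and all existing infima and suprema of non-empty sets. It therefore turns a refutation over $X$ into a countermodel over $V$.

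Conversely, suppose $\varphi$ has a value $v < 1$ over $V$. By the L\"owenheim--Skolem theorem~\cite{BaaPreZac07} we may assume that the domain is countable. Choose $c \in (v,1)$ that is not the value of any sentence with parameters, and replace all atomic values above $c$ by $1$. By induction on sentences, values above $c$ become $1$ and values below $c$ are unchanged; the choice of $c$ is used in the quantifier steps. Let $X$ be a countable dense subset of $V_{c}$ containing all remaining values below $1$, the endpoints of $V_{c}$, and the endpoints of its gaps. The order topology of $X$ is then inherited from the reals, so $X \in \Ag(V)$. The modified interpretation shows that $X$ refutes $\varphi$.
\qed
\end{proof}

\begin{proof}[of Lem.~\ref{lm:part}]
Since $K$ has no subset of type $\eta$, every interval with more than one point contains two consecutive points. Hence a half-open interval $[a,p)$ of $K$ is empty, is a closed interval, or is a sum $C_{0} + C_{1} + \cdots$ of closed intervals. The last case occurs when $a < p$ and $p$ is a limit from the left.

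\textit{Claim (i).} Decompose each $[a_{i},p_{i})$ in this way. Every piece is in $J^{-}_{X}(q_{i})$. Embed the pieces one after another below $q_{i}$, each above the image of its predecessor. If there are infinitely many, make the images converge to $q_{i}$, which is possible as $X$ is countable. Treat $(p_{i},b_{i}]$ symmetrically, and send $p_{i}$ to $q_{i}$. If $(q_{i},q_{i+1})$ is non-empty, fix a point in it, and keep the images of the $i$th interval below this point and those of the next interval above it. If it is empty, then $J^{+}_{X}(q_{i})$ and $J^{-}_{X}(q_{i+1})$ are empty, and nothing has to be placed there. The resulting map is strictly increasing. It is continuous on the pieces, which are clopen, and at the centers by construction.

\textit{Claim (ii).} Let $p$ be a limit from the left, and write $[\min K, p) = C_{0} + C_{1} + \cdots$. All but finitely many $C_{k}$ embed into infinitely many $C_{l}$, as otherwise we could extract a sequence contradicting Thm.~\ref{thm:wqo}. So for all large $k$, every sum $C_{k} + \cdots + C_{l}$ is in $J^{-}_{K}(p)$. Argue symmetrically on the right, and end the interval at $p$ on any side from which $p$ is not a limit. We find that each point $p$ has arbitrarily small clopen intervals $[a,b] \ni p$ with $[a,y] \in J^{-}_{K}(p)$ for $a \leq y < p$ and $[y,b] \in J^{+}_{K}(p)$ for $p < y \leq b$.

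Regular partitions now exist by induction on $\rk(K)$. Remove disjoint intervals of this kind around the finitely many points of maximal rank; what remains is a finite union of clopen intervals of smaller rank. To obtain $p_{1} = \min K$, first remove such an interval around $\min K$, and then partition the rest.
\qed
\end{proof}

\end{document}
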